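\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cls}{x_{[CLS]}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Generalization Bounds for Single Layer Transformers\\
at Every Sequence Length, Dimension and Weight Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

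\begin{abstract}
This paper determines, up to universal constants, the worst case Rademacher complexity of the single layer Transformer studied by Trauger and Tewari. One formula covers every sample size, sequence length, embedding dimension and symmetric constraint on the attention weights. Under the hypotheses of their theorem, our bound replaces the norm-dependent attention factor by its square root and removes the logarithmic factors. The formula also shows when sequence length affects the complexity, and where norm-based bounds give way to parameter counting. The main tool is a multiscale cover of the attention distributions themselves.
\end{abstract}

\section{INTRODUCTION}

A Transformer \citep{vaswani} applies the same weights to inputs of any length. It is therefore natural to ask how the number of samples $m$ that it needs depends on the sequence length $T$, the embedding dimension $d$ and the size of the weights. The known answers are of three kinds. Norm-based bounds are polynomial in the weight norms. Parameter counting bounds are polynomial in $d$ and logarithmic in the norms. VC bounds for hard attention ignore the norms and pay for $\log T$.

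\citet{tt} proved norm-based bounds in which $T$ does not appear. For a single layer with unit norm tokens, and a query-key matrix of entrywise $\ell_1$ norm at most $\beta$, their bound on the Rademacher complexity has order
\begin{equation}\label{eq:old}
(1+\beta\log m)\sqrt{\frac{\log d}{m}}.
\end{equation}
They left open how to treat other combinations of norms, and how norm-based and parameter counting bounds trade off.

{\em Our main result gives the exact order of the Rademacher complexity of this model, jointly in $m$, $T$, $d$ and the constraint on the attention weights.} The query-key matrix acts through one vector $u\in\R^d$, the query of the $[CLS]$ token. Let $u_1^*\ge\dots\ge u_d^*$ be the absolute values of its entries, and let $\med$ denote the median of three numbers. Define the \emph{capacity} of a vector and of a set by
\begin{equation}\label{eq:kappa}
c_j(u)=\min\Big\{(u_j^*)^2,\ u_j^*,\ \log\big(1+\med(u_j^*,\,T,\,d/j)\big)\Big\},\qquad
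\kappa(u)=\sum_{j=1}^dc_j(u),\qquad \kappa(U)=\sup_{u\in U}\kappa(u).
\end{equation}
If $u$ ranges over a symmetric set $U$, the worst case Rademacher complexity has order $\min\{1,\sqrt{(1+\kappa(U))/m}\}$. No logarithms are hidden. For the class in \eqref{eq:old}, the correct order is the minimum of $1$ and
\begin{equation}\label{eq:new}
\sqrt{\frac{1+d\log\big(1+\min\{T,\beta/d\}\big)}{m}}\ \le\ \sqrt{\frac{1+\beta}{m}}.
\end{equation}
The three kinds of bound above correspond to the ranges $\beta\le d$, $d\le\beta\le dT$ and $\beta\ge dT$ of this expression.

Section 2 fixes the model and lists the results we cite. Section 3 proves the covering number bounds. Section 4 states the main theorem and its corollaries. Section 5 treats sparse weights, where the complexity first grows with $T$ and then stops growing. The appendix completes the proof of the main theorem.

\subsection{Related works}

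The closest work is \citet{tt}, whose Theorem 4.1 we improve. It builds on \citet{edelman}, whose norm-based bounds grow with $\log T$. \citet{zhang} give a parameter counting bound free of $T$. \citet{truong} removes the factor $\log m$ from the single layer bound by using covers that depend on rank and dimension. \citet{li} combine the covers of Trauger and Tewari and of Truong with offset Rademacher complexity to bound the excess risk. \citet{sakai} prove Schatten norm bounds for deep models that are polynomial in $d$ and logarithmic in $T$. As far as we know, none of these results gives the right side of \eqref{eq:new}, or a lower bound that matches in the norms.

For unbounded weights, \citet{edelman} show that a dependence on $\log T$ is necessary, and \citet{ysl} give nearly matching bounds on the VC dimension of deep hard attention Transformers. One of our lower bound constructions, with tokens on a circle, is a quantitative version of the one in \citet{edelman}.

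Several ingredients are classical. Lemma~\ref{lem:log} is a variant of the bound of \citet{bp} for the convex hull of a decaying sequence, proved in the spirit of Maurey's method \citep{pisier}. Splitting weights into a parametric part and a Euclidean remainder is also standard; \citet{sakai} use a spectral version. Appendix~\ref{app:upper} uses Gaussian posteriors as in \citet{lst}, inside a chaining argument as in \citet{ab}. Our main new tool is the refinement argument of Lemma~\ref{lem:multi}.

\section{BACKGROUND}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm. For a matrix, $\norm{W}_{q,p}$ is the $\ell_p$ norm of the vector of $\ell_q$ norms of its columns. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal constant factors. Logarithms are natural, and $G$ is a standard Gaussian vector in $\R^d$.

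\subsection{Rademacher Complexity}

Let $\xi_1,\dots,\xi_m$ be independent uniform signs. For a class $\F$ and a sample $S=(X_1,\dots,X_m)$, put
\[
\Rad_m(\F,S)=\frac1m\,\E\sup_{f\in\F}\sum_{i=1}^m\xi_if(X_i),\qquad \Rad_m(\F)=\sup_S\Rad_m(\F,S).
\]
Consider a $1$-Lipschitz loss with values in $[0,1]$ and an i.i.d.\ sample. With probability at least $1-\delta$, the risk of every $f\in\F$ exceeds its empirical risk by at most $2\Rad_m(\F)+4\sqrt{2\log(4/\delta)/m}$ \citep[Chapter 26]{ssbd}.

We use the contraction inequality \citep[Theorem 4.12]{lt}: if $\sigma$ is $L_\sigma$-Lipschitz, $\sigma(0)=0$ and $Y\subset\R^m$ is bounded, then
\begin{equation}\label{eq:contraction}
\E\sup_{y\in Y}\Big|\sum_i\xi_i\sigma(y_i)\Big|\le2L_\sigma\,\E\sup_{y\in Y}\Big|\sum_i\xi_iy_i\Big|.
\end{equation}

\subsection{Covering Numbers}

We rely on two published covering bounds.

\paragraph{Dual Sudakov inequality \citep{ptj}.} For any seminorm $|\cdot|$ on $\R^d$, a Euclidean ball of radius $R$ can be covered by at most $\exp\big(C(R\,\E|G|/\epsilon)^2\big)$ balls of $|\cdot|$-radius $\epsilon$.

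\paragraph{Haussler's bound \citep{haussler}.} Let a class of $[0,1]$-valued functions have pseudo-dimension at most $V$, and let $\eta\in(0,1]$. For any probability measure, the class contains an $\eta$-net in $L_1$ of size at most $e(V+1)(2e/\eta)^V$. We also recall that composing a $V$-dimensional affine space of functions with a fixed increasing function gives pseudo-dimension at most $V$.

\subsection{Self-Attention and Transformers}\label{sec:model}

An input is a matrix $X\in\R^{T\times d}$ whose rows have Euclidean norm at most $B_x$. One row is a fixed vector $\cls$. The single layer Transformer computes
\[
f(X)=w^\top W_c^\top\sigma\Big(W_v^\top X^\top\softmax\big(XW_{QK}\cls\big)\Big),
\]
where $w\in\R^d$, $W_c\in\R^{k\times d}$, $W_v\in\R^{d\times k}$ and $W_{QK}\in\R^{d\times d}$. The activation $\sigma$ acts entrywise, is $L_\sigma$-Lipschitz and vanishes at $0$. We assume\footnote{These are the conditions used in the proof of Theorem 4.1 of \citet{tt}, except that we relax the bound on the columns of $W_v$ from $\ell_1$ to $\ell_2$. The statement there writes the token bound in $\ell_\infty$ and transposes $W_c$ and $W_v$. We follow the proof.}
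\[
\norm{w}_1\le B_w,\qquad\norm{W_c}_{1,\infty}\le B_c,\qquad\norm{W_v}_{2,\infty}\le B_v,
\]
and we put $B=B_wB_cL_\sigma B_v$. The matrix $W_{QK}$ enters only through
\[
u=B_x\,W_{QK}\,\cls .
\]
For a nonempty $U\subset\R^d$, let $\F_U$ be the class of all such $f$ with $u\in U$. We call $U$ \emph{symmetric} if
\begin{itemize}
\item[(S1)] $v\in U$ whenever $u\in U$ and $v_j^*\le u_j^*$ for all $j$, and
\item[(S2)] $\frac M2(e_1+e_2)\in U$ whenever $Me_1\in U$.
\end{itemize}
Any ball about $0$ of a norm that is invariant under permutations and sign changes is symmetric. So is its intersection with the $n$-sparse vectors for $n\ge2$. A symmetric set need not be convex or bounded.

\section{ATTENTION COVERING NUMBER BOUNDS}\label{sec:cover}

In this section we fix vectors $\phi_{it}\in\R^d$ with $\norm{\phi_{it}}\le1$, for $i\in[m]$ and $t\in[T]$. Later they will be the tokens of the sample divided by $B_x$. Define
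\[
p^i_u=\softmax\big((\ip{u}{\phi_{it}})_{t\in[T]}\big),\qquad P_u(i,t)=\frac{p_u^i(t)}m,\qquad
\rho(u,u')=\frac1m\sum_{i=1}^m\norm{p_u^i-p_{u'}^i}_1 .
\]
For a probability measure $\nu$ on $[m]\times[T]$, let $|u|_{\nu,\alpha}=(\E_\nu|\ip{u}{\phi}|^\alpha)^{1/\alpha}$. The uniform measure is denoted by $\mu$. We will use the inequality
\begin{equation}\label{eq:soft}
\rho(u,u')\le2\,\E_{P_u}|\ip{u-u'}{\phi}|+2\,\E_{P_{u'}}|\ip{u-u'}{\phi}|.
\end{equation}
To see it, let $p=\softmax(y)$ and $p'=\softmax(y')$, and suppose by symmetry that $\sum_te^{y'_t}\le\sum_te^{y_t}$. Then $p'_t\ge p_te^{y'_t-y_t}\ge p_t(1-|y_t-y_t'|)$, so $\norm{p-p'}_1=2\sum_t(p_t-p_t')_+\le2\sum_tp_t|y_t-y_t'|$.

Thus scores need only be accurate on the tokens that receive attention. The difficulty is that these tokens depend on $u$. We first cover the scores under a fixed measure, and then deal with this dependence.

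\subsection{Log Covering Numbers For Scores Under a Fixed Measure}

\begin{lemma}\label{lem:log}
Let $\tau>0$ and $n\ge1$. For any $\nu$, the set $\{u:\sum_j\log(1+|u_j|/\tau)\le n\}$ can be covered by at most $e^{Cn}$ balls of $|\cdot|_{\nu,2}$-radius $3\tau$.
\end{lemma}

\begin{proof}
We may assume that $n$ is an integer. Order the coordinates so that $\gamma_j=|e_j|_{\nu,2}^2$ is nonincreasing. Then $\sum_j\gamma_j\le1$ and $\gamma_j\le1/j$. Put $g_j=\max\{1,j/n\}^{1/2}$.

Given $u$ in the set, round each $u_j$ independently and without bias to one of its two neighbors $\hat u_j$ in $\tau g_j\Z$. Then $\E|\hat u_j|=|u_j|$ and $\E(\hat u_j-u_j)^2\le\tau^2g_j^2\min\{1,|u_j|/\tau\}$. Since $\min\{1,x\}\le2\log(1+x)$,
\[
\E|\hat u-u|_{\nu,2}^2=\sum_j\gamma_j\,\E(\hat u_j-u_j)^2\le\tau^2+\frac{2\tau^2}{n}\sum_{j>n}\log(1+|u_j|/\tau)\le3\tau^2 .
\]
By Jensen's inequality, $\E\sum_j\log(1+|\hat u_j|/\tau)\le n$. By Markov's inequality, with probability at least $1-\frac13-\frac12$ we have both $|\hat u-u|_{\nu,2}\le3\tau$ and $\sum_j\log(1+|\hat u_j|/\tau)\le2n$.

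A lattice point with the second property satisfies $e^{8n}\prod_j(1+|\hat u_j|/\tau)^{-4}\ge1$. The number of such points is therefore at most
\[
e^{8n}\prod_j\sum_{l\in\Z}(1+|l|g_j)^{-4}\le\exp\Big(8n+3\sum_jg_j^{-4}\Big)\le e^{14n}.\qedhere
\]
\end{proof}

For $\theta>0$, define $\omega_\theta(u)=\sum_j\log(1+u_j^2/\theta^2)$.

\begin{lemma}\label{lem:tail}
Let $\alpha\ge2$, $\theta>0$ and $n\ge1$. For any $\nu$, the set $\{u:\alpha\,\omega_\theta(u)\le n\}$ can be partitioned into at most $e^{Cn}$ pieces such that any $u,u'$ in one piece satisfy
\[
\nu\big(|\ip{u-u'}{\phi}|>\theta\big)\le e^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Split $u$ into a small part, made of the entries with $|u_j|\le\theta$, and a large part.

The small part has squared norm at most $2\theta^2\omega_\theta(u)\le2\theta^2n/\alpha$. Also $\E|G|_{\nu,\alpha}\le\sqrt\alpha$. By the dual Sudakov inequality, the small parts are covered by $e^{Cn}$ balls of $|\cdot|_{\nu,\alpha}$-radius $\theta/(4e^2)$.

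The large part has at most $2\omega_\theta(u)$ nonzero entries. With $\tau=\theta e^{-\alpha}/12$,
\[
\sum_{|u_j|>\theta}\log(1+|u_j|/\tau)\le\big(2(\alpha+\log12)+1\big)\omega_\theta(u)\le5n .
\]
By Lemma~\ref{lem:log}, the large parts are covered by $e^{Cn}$ balls of $|\cdot|_{\nu,2}$-radius $\theta e^{-\alpha}/4$.

Assign to each $u$ one ball of each kind, and partition according to the pair. Let $u,u'$ lie in one piece. By Markov's inequality, each of the two parts contributes more than $\theta/2$ to $|\ip{u-u'}{\phi}|$ with $\nu$-probability at most $e^{-2\alpha}$. Finally, $2e^{-2\alpha}\le e^{-\alpha}$.
\end{proof}

\subsection{Log Covering Number For $\norm{\cdot}_1$ Bounded Weights}

The next lemma locates the attention distribution in stages. Once $P_u$ is known up to a factor $e^{2b}$, we cover the scores under that approximation, and this determines $P_u$ up to a factor $e^b$.

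\begin{lemma}\label{lem:multi}
Let $u_0\in\R^d$, $n\ge1$ and $\epsilon\in(0,1]$. Put $\cA=\{a\in\Z^d:\norm{a}_1\le n\}$ and $\cS=\{s\in\R^d:\norm{s}^2\le n\}$. There is $\hat\cA\subset\cA$ with $\log|\hat\cA|\le Cn\log(2/\epsilon)$ such that every $(a,s)\in\cA\times\cS$ has some $\hat a\in\hat\cA$ with
\[
\rho(u_0+a+s,\ u_0+\hat a+s)\le\epsilon .
\]
\end{lemma}

\begin{proof}
A \emph{rectangle} is a nonempty set $\cA'\times\cS'\subset\cA\times\cS$. Its \emph{members} are the vectors in $u_0+\cA'+\cS'$. Call it \emph{$b$-good} if any two members $u,u'$ satisfy
\[
P_u\big(\{(i,t):P_u(i,t)>e^bP_{u'}(i,t)\}\big)\le e^{-4b}.
\]
This property passes to subrectangles. Two members of $\cA\times\cS$ are within Euclidean distance $4n$, so $P_u\le e^{8n}P_{u'}$. Hence $\cA\times\cS$ is $b$-good for all $b\ge8n$.

\emph{Step 1: one refinement.} Let $b\ge2$, and let $\cA'\times\cS'$ be $2b$-good. Fix a member $\bar u$, and put $\nu=P_{\bar u}$, $\alpha=10b$ and $\theta=b/8$. Give each vector $v$ the label
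\[
n_b(v)=1+\lfloor10b\,\omega_{b/8}(v)\rfloor .
\]
Partition $\cA'$ by label. Then split the part with label $l$ into at most $e^{Cl}$ pieces by Lemma~\ref{lem:tail}. Do the same to $\cS'$. We claim that each product of two pieces is $b$-good.

Let $u,u'$ be members of such a product. Put $D_{it}=\ip{u-u'}{\phi_{it}}$ and $E=\{(i,t):|D_{it}|>b/4\}$. Then $\nu(E)\le2e^{-10b}$. Since the parent rectangle is $2b$-good,
\[
P_u(E),\ P_{u'}(E)\le e^{2b}\nu(E)+e^{-8b}\le3e^{-8b}.
\]
Call $i$ bad if $p^i_{u'}$ gives mass more than $1/2$ to $\{t:(i,t)\in E\}$. At most a fraction $6e^{-8b}$ of the indices are bad. If $i$ is not bad and $(i,t)\notin E$, then
\[
\frac{P_u(i,t)}{P_{u'}(i,t)}=\frac{e^{D_{it}}}{\sum_{t'}p^i_{u'}(t')e^{D_{it'}}}\le2e^{b/2}\le e^b .
\]
The index $i$ is uniform under $P_u$. So the remaining pairs have $P_u$-mass at most $9e^{-8b}\le e^{-4b}$, which proves the claim.

\emph{Step 2: counting.} Let $b_0$ be the least power of two that is at least $8n$. Starting from $\cA\times\cS$, apply Step 1 to every current rectangle for $b=b_0/2,b_0/4,\dots,2$. For a nonnegative decreasing function $h$, the sum of $b\,h(b)$ over powers of two is at most $2\int_0^\infty h$. Also $\int_0^\infty\log(1+x^2/b^2)\,db=\pi|x|$. Therefore, for $a\in\cA$ and $s\in\cS$,
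\[
\sum_b10b\,\omega_{b/8}(a)\le160\pi\norm{a}_1,\qquad
\sum_b10b\,\omega_{b/8}(s)\le\sum_b\frac{640\norm{s}^2}{b}\le640\norm{s}^2 .
\]
There are at most $\log_2(16n)$ stages, so the labels that lead to any final rectangle sum to at most $Cn$. There are at most $2^{Cn}$ sequences of positive integers with such a sum. For a fixed sequence, a stage with labels $l,l'$ multiplies the number of rectangles by at most $e^{C(l+l')}$. Hence there are at most $e^{Cn}$ final rectangles.

\emph{Step 3: the last cover.} A final rectangle $\cA'\times\cS'$ is $b$-good for all $b\in\{2,4,8,\dots\}$. Fix a member $\bar u$ and put $\nu=P_{\bar u}$. Every member $u$ satisfies
\[
\E_\nu(P_u/\nu)^2=\E_{P_u}(P_u/\nu)\le e^2+\sum_be^{2b}e^{-4b}\le9 .
\]
By \eqref{eq:soft} and Cauchy--Schwarz, any two members satisfy $\rho(u,u')\le12|u-u'|_{\nu,2}$.

Let $\tau=\epsilon/72$. Each $a\in\cA$ has integer entries, so $\sum_j\log(1+|a_j|/\tau)\le n\log(1+1/\tau)$. By Lemma~\ref{lem:log}, we can split $\cA'$ into at most $\exp(Cn\log(2/\epsilon))$ pieces of $|\cdot|_{\nu,2}$-diameter at most $\epsilon/12$. Let $\hat\cA$ contain one point of each piece, for each final rectangle. Suppose that $(a,s)\in\cA'\times\cS'$ and that $\hat a$ represents the piece of $a$. Then $u_0+a+s$ and $u_0+\hat a+s$ are both members, and the lemma follows.
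\end{proof}

\subsection{Log Covering Number For Unbounded Weights on a Fixed Support}

For $J\subset[d]$, let $\R^J$ be the space of vectors supported in $J$.

\begin{lemma}\label{lem:vc}
Let $J\subset[d]$, $\hat v\in\R^d$ and $\epsilon\in(0,1]$. There is $\mathcal Z\subset\R^J$ with $\log|\mathcal Z|\le C|J|\log(2T/\epsilon)$ such that every $z\in\R^J$ has some $\hat z\in\mathcal Z$ with
\[
\rho(z+v,\hat z+v)\le\epsilon\qquad\text{whenever }|v-\hat v|_{\mu,2}\le4 .
\]
\end{lemma}

\begin{proof}
We may assume that $J$ is nonempty. Let $\psi(y)=1/(1+e^{-y})$. A softmax probability has the form $p_t=(1+\sum_{t'\ne t}e^{y_{tt'}})^{-1}$, where the $y_{tt'}$ are score differences. Viewing these as free variables, we have $|\partial p_t/\partial y_{tt'}|\le\psi'(y_{tt'})$. Changing them one at a time gives
\begin{equation}\label{eq:pairs}
\norm{p-\hat p}_1\le\sum_{t,t'}|\psi(y_{tt'})-\psi(\hat y_{tt'})| .
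\end{equation}
Next, $\psi'(y+h)\le e^{-|y+h|}\le(1+(y+h)^2)^{-1}\le2(1+h^2)/(1+y^2)$. Integrate this in $y$, and use $0\le\psi\le1$ and $\min\{1,x\}\le\sqrt x$. We get
\begin{equation}\label{eq:arctan}
|\psi(y+h)-\psi(\hat y+h)|\le\sqrt{2(1+h^2)\,|\arctan y-\arctan\hat y|}.
\end{equation}

Let $(i,t,t')$ be uniform on $[m]\times[T]^2$. The functions $\arctan\ip{z+\hat v}{\phi_{it'}-\phi_{it}}$, for $z\in\R^J$, are bounded by $\pi/2$ and have pseudo-dimension at most $|J|$. Let $\mathcal Z$ index an $\eta$-net of them in $L_1$, where $\eta=\epsilon^2/(130T^4)$. Haussler's bound gives the stated size. The variable $h=\ip{v-\hat v}{\phi_{it'}-\phi_{it}}$ satisfies $\E h^2\le64$. So \eqref{eq:pairs}, \eqref{eq:arctan} and Cauchy--Schwarz give $\rho(z+v,\hat z+v)\le T^2\sqrt{130\eta}=\epsilon$.
\end{proof}

\subsection{Log Covering Number For Weights of Bounded Capacity}

\begin{lemma}\label{lem:cover}
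Let $n\ge1$, let $\cN\subset\R^d$ satisfy $\log|\cN|\le n$, and put $\mathcal U=\cN+\{v:\kappa(v)\le n\}$. There is a map $s:\mathcal U\to\R^d$ with $\norm{s(u)}^2\le2n$ that has the following property. For each $\epsilon\in(0,1]$ there is a set $\cC_\epsilon\subset\R^d$ with $\log|\cC_\epsilon|\le Cn\log(2/\epsilon)$ such that every $u\in\mathcal U$ has some $\hat a\in\cC_\epsilon$ with
\[
\rho\big(u,\ \hat a+s(u)\big)\le\epsilon .
\]
\end{lemma}

\begin{proof}
For each $u$, fix a decomposition $u=u_0+v$ with $u_0\in\cN$ and $\kappa(v)\le n$. Let $a\in\Z^d$ be $v$ rounded toward zero, and let $s=s(u)=v-a$. Write $c_j=c_j(v)$. The median in \eqref{eq:kappa} is at least $1$, so
\begin{equation}\label{eq:clow}
c_j\ge\tfrac12\min\{1,(v_j^*)^2\}.
\end{equation}
Hence $\norm{s}^2\le2n$. Moreover, the nonzero entries of $a$ sit at the coordinates with $v_j^*\ge1$, whose ranks $j$ are at most $2n$.

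For such a rank, either $c_j=v_j^*$, or two of the numbers $v_j^*$, $T$, $d/j$ are at most $e^{c_j}-1$. Assign the coordinate to the first type that applies:
\[
(1)\ \ v_j^*=c_j,\qquad(2)\ \ v_j^*,\,d/j\le e^{c_j}-1,\qquad(3)\ \ v_j^*,\,T\le e^{c_j}-1,\qquad(4)\ \ T,\,d/j\le e^{c_j}-1 .
\]
Write $a=a^1+a^2+a^3+a^4$ accordingly. We now make a bounded number of choices, starting with $u_0$. Each is made from a list of log size at most $Cn\log(2/\epsilon)$ that depends only on the earlier choices.

\emph{The supports of $a^2$ and $a^4$.} If either support has size $l$, then $l\le2n$ and $l\log(d/(2n))\le n$. Thus $\binom dl\le d^l/l!\le e^n(2n)^l/l!$. Summing over $l$, there are at most $e^{3n}$ possible supports.

\emph{The vector $a^2$.} We have $\sum_j\log(1+|a^2_j|)\le n$. On a given support, the number of such integer vectors is at most $e^{2n}\big(\sum_{l\in\Z}(1+|l|)^{-2}\big)^{2n}\le e^{Cn}$. So we can record $a^2$ exactly.

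\emph{The vector $a^3$.} It has at most $2n$ nonzero entries, and $\sum_j\log(1+T|a_j^3|)\le2n$. With $\tau=\epsilon/(12T)$, this gives $\sum_j\log(1+|a_j^3|/\tau)\le2n(1+\log(12/\epsilon))$. Lemma~\ref{lem:log} provides $\hat a^3$ with $|a^3-\hat a^3|_{\mu,2}\le3\tau$. Every attention distribution satisfies $P_{u'}\le T\mu$. By \eqref{eq:soft}, replacing $a^3$ by $\hat a^3$ costs at most $12T\tau=\epsilon$ in $\rho$.

\emph{The vector $a^4$.} We have $\norm{a^1}_1\le n$. Apply Lemma~\ref{lem:log} with $\tau=1$ to $a^1$, and the dual Sudakov inequality with radius $1$ to $s$. This gives a vector $y$, from a list of size $e^{Cn}$, with $|a^1+s-y|_{\mu,2}\le4$. The support $J$ of $a^4$ satisfies $|J|\log(1+T)\le n$. So Lemma~\ref{lem:vc}, with $\hat v=u_0+a^2+\hat a^3+y$, lets us replace $a^4$ by some $\hat a^4$ at a further cost $\epsilon$.

\emph{The vector $a^1$.} Apply Lemma~\ref{lem:multi} with the shift $u_0+a^2+\hat a^3+\hat a^4$ and with $2n$ in place of $n$. It replaces $a^1$ by some $\hat a^1$ at a further cost $\epsilon$.

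Then $\hat a=u_0+\hat a^1+a^2+\hat a^3+\hat a^4$ satisfies $\rho(u,\hat a+s)\le3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof.
\end{proof}

\subsection{Observations on the Bounds}

In Lemma~\ref{lem:multi}, an entry of size $M$ costs about $b\log(1+M^2/b^2)$ at stage $b$. These costs decay geometrically on both sides of $b=M$ and sum to a multiple of $M$. This is the source of the linear term $u_j^*$ in \eqref{eq:kappa}.

Lemma~\ref{lem:cover} does not discretize the remainder $s(u)$. Doing so would cost $n/\epsilon^2$, and Dudley's integral would then bring back the factor $\log m$. Appendix~\ref{app:upper} handles the remainder through the smoothness of softmax.

\section{TRANSFORMER RADEMACHER COMPLEXITY}

\subsection{Analysis for a Single Head}

\begin{theorem}\label{thm:main}
Let $\F_U$ be the class of Section~\ref{sec:model}, and let $\kappa$ be the capacity \eqref{eq:kappa}.
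\begin{itemize}
\item[(a)] Suppose that $U\subset\cN+V$, where $\cN\subset\R^d$ is finite and $V\subset\R^d$ is arbitrary. Then for all $m,T,d,k$,
\[
\Rad_m(\F_U)\le C\,BB_x\min\left\{1,\sqrt{\frac{1+\log|\cN|+\kappa(V)}{m}}\right\}.
\]
\item[(b)] Suppose that $U$ is symmetric, $\cls=B_xe_1$, and $\sigma(x)=L_\sigma x$ for $x\ge0$, as for the ReLU or the identity. Then for all $m,k\ge1$, $T\ge2$ and $d\ge3$,
\[
\Rad_m(\F_U)\asymp BB_x\min\left\{1,\sqrt{\frac{1+\kappa(U)}{m}}\right\}.
\]
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}. If $\cN$ is a single point, part (a) measures the weights from an arbitrary initialization. Our first corollary has the hypothesis of Theorem 4.1 of \citet{tt}.

\begin{corollary}\label{cor:tt}
Let $W_{QK}$ range over a set $\mathcal W$, and let $U$ be the resulting set of vectors $u$. Suppose that for every $\epsilon>0$ the class $\{x\mapsto Wx:W\in\mathcal W\}$ has Euclidean log covering number at most $C_0/\epsilon^2$ on the input $\cls$. With $\Gamma=B_x\sqrt{C_0}$,
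\[
\Rad_m(\F_U)\le C\,BB_x\sqrt{\frac{1+\Gamma}{m}}.
\]
\end{corollary}

\begin{proof}
We have $U\subset\cN+V$, where $\log|\cN|\le C_0/\epsilon^2$ and $V$ is the Euclidean ball of radius $B_x\epsilon$. Thus $\kappa(V)\le B_x^2\epsilon^2$. Take $\epsilon^2=\sqrt{C_0}/B_x$.
\end{proof}

In this notation, their bound has order $BB_xm^{-1/2}\big(\Gamma(1+\log\frac{\sqrt m}{2\Gamma})+\sqrt{\log(2d)}\big)$. So $\Gamma$ is replaced by $\sqrt\Gamma$, and both logarithms disappear. For a norm ball, $C_0$ itself depends on $d$, and it is better to compute $\kappa$ directly.

\begin{corollary}\label{cor:norm}
Let $U$ be a closed ball about $0$ of a norm that is invariant under permutations and sign changes. Let $\lambda$ be the largest number with $(\lambda,\dots,\lambda)\in U$. Then
\[
\kappa(U)\asymp
\begin{cases}
\sup_{u\in U}\sum_j\min\{1,u_j^2\}&\text{if }\lambda\le1,\\[2pt]
d\log\big(1+\min\{T,\lambda\}\big)&\text{if }\lambda\ge1.
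\end{cases}
\]
In particular, the $\ell_r$ ball of radius $\beta$, with $1\le r\le2$, satisfies
\begin{equation}\label{eq:lr}
1+\kappa(U)\asymp1+d\log\big(1+\min\{T,\beta^r/d\}\big).
\end{equation}
\end{corollary}

\begin{proof}
The set $U$ is closed under averaging any subset of the coordinates. Averaging all coordinates of $u^*$ shows that $\norm{u}_1\le\lambda d$ on $U$.

Let $\lambda\le1$, and call the supremum $\kappa_0$. By \eqref{eq:clow}, $\kappa(U)\ge\kappa_0/2$. Given $u\in U$, let $R\le d$ be the sum of those $u_j^*$ that are at least $1$. Then $\kappa(u)\le\kappa_0+R$. If $R>0$, average the first $\lfloor R\rfloor$ coordinates of $u^*$, which include all the terms of $R$. The result has $\lfloor R\rfloor$ entries that are at least $1$. Hence $R\le2\kappa_0$ and $\kappa(U)\le3\kappa_0$.

Let $\lambda\ge1$. The constant vector $(\lambda,\dots,\lambda)$ gives the lower bound. For the upper bound, $u_j^*\le\lambda d/j$ implies $\med(u_j^*,T,d/j)\le(d/j)\min\{T,\lambda\}$, and $\sum_j\log(d/j)\le d$.

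For the $\ell_r$ ball we have $\lambda^r=\beta^r/d$. If $\lambda\le1$, then $\lfloor\beta^r\rfloor\le\kappa_0\le\beta^r$. If $\lambda\ge1$, then $\lambda\le\lambda^r\le\lambda^2$.
\end{proof}

Thus, for such a norm, sequence length changes the complexity by at most a constant factor unless the ball contains the cube $[-1,1]^d$.

To apply \eqref{eq:lr} to matrix norms, put $\beta=B_x^2B_{QK}$. The constraint $\norm{W_{QK}}_{1,1}\le B_{QK}$ gives $\norm{u}_1\le\beta$, which yields \eqref{eq:new}. So does $\norm{W_{QK}}_{1,\infty}\le B_{QK}$ when $\norm{\cls}_1\le B_x$. A bound $B_{QK}$ on the spectral, Frobenius or $(2,1)$ norm gives $\norm{u}\le\beta$, which is the case $r=2$. This covers all three norm combinations of \citet{tt}. When $\cls=B_xe_1$, each of these constraints makes $U$ equal to the corresponding ball, so part (b) applies.

\subsection{Multiple Heads and Input-Dependent Queries}

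Suppose the output is a sum of $H$ heads that each satisfy the constraints above. Then both parts of Theorem~\ref{thm:main} hold with $HB$ in place of $B$. The upper bound follows from subadditivity of the supremum. The lower bound follows by making the heads equal.

In masked word prediction, the query token $x_{i,\mathrm{q}}$ varies with the input. The score of token $x_{it}$ is then $\ip{u}{\phi_{it}}$, where $u=B_x^2\operatorname{vec}(W_{QK})$ and $\phi_{it}=\operatorname{vec}(x_{it}x_{i,\mathrm{q}}^\top)/B_x^2$. Lemma~\ref{lem:rad} below allows arbitrary features and values of norm at most $1$. So part (a) holds for this $u$, with $d^2$ in place of $d$ in \eqref{eq:kappa}.

\section{THEORETICAL EXAMPLE: SPARSE ATTENTION WEIGHTS}

Let $2\le n\le d$ and $M\ge1$. Let $U$ consist of the vectors with at most $n$ nonzero entries, each of size at most $M$. This set is symmetric, and
\[
\kappa(U)\asymp n\min\Big\{M,\ \log\big(1+\med(M,T,d/n)\big)\Big\}.
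\]
Indeed, the supremum is attained when $n$ entries equal $M$. For that vector, $c_n\le c_j\le c_n+\log(n/j)$ for $j\le n$. Also $\sum_{j\le n}\log(n/j)\le n$ and $c_n\ge\log2$.

Suppose first that $d\ge ne^M$. As the sequence length increases, the capacity passes through three phases:
\[
\kappa(U)\asymp
\begin{cases}
n\log(1+M)&\text{if }T\le M,\\
n\log(1+T)&\text{if }M\le T\le e^M,\\
nM&\text{if }T\ge e^M.
\end{cases}
\]
So a factor $\log T$ does occur with bounded weights, but it stops growing at $T=e^M$.

More generally, if $T$ and $d$ are large enough compared with the nonzero entries of $u$, then $\kappa(u)=\sum_j\min\{u_j^2,|u_j|\}$. For symmetric classes, this sum therefore gives the best possible bound that involves neither length nor dimension.

At the other extreme, take $n=d$ and let $M\to\infty$. A softmax head with no constraint on $W_{QK}$ has capacity of order $d\log(1+T)$. This is the same dependence on $T$ that \citet{ysl} found for hard attention.

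\section{CONCLUSION AND FUTURE WORK}

We have determined the worst case Rademacher complexity of a single layer Transformer up to universal constants, for every symmetric constraint on its attention weights. For one layer with Euclidean-bounded tokens, this settles the trade-off between norm-based and parameter counting bounds raised by \citet{tt}.

We do not improve their multi-layer bound, and a formula like \eqref{eq:kappa} for several trained layers remains open. Another question is the exact order when the tokens are bounded in a non-Euclidean norm. We have not tried to optimize the constants.

\begin{thebibliography}{99}

\bibitem[Audibert and Bousquet(2007)]{ab}
J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8:863--889, 2007.

\bibitem[Ball and Pajor(1990)]{bp}
K. Ball and A. Pajor. The entropy of convex bodies with ``few'' extreme points. In \emph{Geometry of Banach Spaces}, LMS Lecture Note Series 158, 1990.

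\bibitem[Edelman et~al.(2022)]{edelman}
B. L. Edelman, S. Goel, S. Kakade and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. \emph{ICML}, 2022. arXiv:2110.10090.

\bibitem[Haussler(1995)]{haussler}
D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.

\bibitem[Langford and Shawe-Taylor(2002)]{lst}
J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \emph{NeurIPS}, 2002.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2026)]{li}
Y. Li, T. Hu, Z. Lian, W. Tian, Y. Peng, H. Zhang and Z. Li. Sharper generalization bounds for Transformer. arXiv:2603.21541, 2026.

\bibitem[Pajor and Tomczak-Jaegermann(1986)]{ptj}
A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.}, 97:637--642, 1986.

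\bibitem[Pinelis(1994)]{pinelis}
I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Pisier(1981)]{pisier}
G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[Sakai and Imaizumi(2026)]{sakai}
M. Sakai and M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297, 2026.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd}
S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Trauger and Tewari(2024)]{tt}
J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. \emph{AISTATS}, 2024. arXiv:2310.13088.

\bibitem[Truong(2024)]{truong}
L. V. Truong. On generalization error bounds for Transformers. arXiv:2410.11500, 2024.

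\bibitem[Vaswani et~al.(2017)]{vaswani}
A. Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.

\bibitem[Yang et~al.(2026)]{ysl}
C. Yang, N. Srebro and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

\bibitem[Zhang et~al.(2022)]{zhang}
Y. Zhang, B. Liu, Q. Cai, L. Wang and Z. Wang. An analysis of attention via the lens of exchangeability and latent variable models. arXiv:2212.14852, 2022.

\end{thebibliography}

\appendix
\begin{center}
\LARGE\bf Appendix
\end{center}

\section{Proof of the Upper Bound (Theorem~\ref{thm:main}(a))}\label{app:upper}

We keep the notation of Section~\ref{sec:cover}. Let $y_{it}$ be vectors in the unit ball of a Euclidean space, and define the attention output
\[
A_i(u)=\sum_tp_u^i(t)\,y_{it}.
\]
Let $\Delta$ be the Laplacian in $u$, applied to each coordinate of $A_i$.

\begin{lemma}\label{lem:smooth}
For $\Phi_i\in\{A_i,\Delta A_i\}$, all $u,u'$ and all $r\in[0,1]$,
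\begin{gather}
\norm{\Phi_i(u)}\le5,\qquad\norm{\Phi_i(u)-\Phi_i(u')}\le15\norm{p_u^i-p_{u'}^i}_1,\label{eq:lip}\\
\E\,\rho(u+rG,u'+rG)\le2e^2\rho(u,u'),\label{eq:noise}\\
A_i(u)=\E A_i(u+G)-\int_0^1r\,\E\,\Delta A_i(u+rG)\,dr.\label{eq:heat}
\end{gather}
\end{lemma}

\begin{proof}
Drop the index $i$, and write $p=p_u$, $p'=p_{u'}$ and $\bar\phi=\sum_tp_t\phi_t$. We have $\nabla p_t=p_t(\phi_t-\bar\phi)$, and so
\[
\Delta p_t=p_t\Big(\norm{\phi_t-\bar\phi}^2-\sum_{t'}p_{t'}\norm{\phi_{t'}-\bar\phi}^2\Big).
\]
If $t_1,t_2,t_3$ are independent with law $p$, it follows that
\[
\Delta A(u)=\E\Big[y_{t_1}\Big(\norm{\phi_{t_1}}^2-\norm{\phi_{t_2}}^2-2\ip{\phi_{t_1}}{\phi_{t_2}}+2\ip{\phi_{t_2}}{\phi_{t_3}}\Big)\Big].
\]
The integrand has norm at most $5$, and $\norm{p^{\otimes3}-(p')^{\otimes3}}_1\le3\norm{p-p'}_1$. This gives \eqref{eq:lip} for $\Delta A$. For $A$ it is immediate.

Adding $rG$ to the parameter multiplies both $p_t$ and $p'_t$ by $g_t=e^{r\ip{G}{\phi_t}}$ and then renormalizes. By the triangle inequality and then Jensen's inequality in the denominator,
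\[
\norm{p_{u+rG}-p_{u'+rG}}_1\le\frac{2\sum_t|p_t-p'_t|g_t}{\sum_tp_tg_t}\le2\sum_t|p_t-p_t'|\,e^{r\ip{G}{\phi_t-\bar\phi}}.
\]
Each exponential has mean at most $e^2$, which gives \eqref{eq:noise}.

Finally, $A$ is smooth with bounded derivatives. Gaussian integration by parts gives $\frac{d}{dr}\E A(u+rG)=r\,\E\,\Delta A(u+rG)$, and \eqref{eq:heat} follows.
\end{proof}

The next lemma is a standard change of measure. The use of $\cosh$ follows \citet{pinelis}.

\begin{lemma}\label{lem:pb}
Let $\pi$ be a probability measure on a space $\Theta$. Let $h_1,\dots,h_m$ be bounded measurable maps from $\Theta$ to a Euclidean space. Let $\mathcal Q$ be a family of probability measures such that $\mathrm{KL}(Q\|\pi)\le K$ and $\E_Q\sum_i\norm{h_i}^2\le R$ for all $Q\in\mathcal Q$. Then
\[
\E_\xi\sup_{Q\in\mathcal Q}\E_Q\Big\|\sum_i\xi_ih_i\Big\|\le\sqrt{2R(K+\log2)}.
\]
\end{lemma}

\begin{proof}
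The function $x\mapsto\cosh\sqrt x$ is convex. So for fixed $\norm{z}$ and $\norm{h}$, the mean $\E\cosh\norm{z+\xi_1h}$ is largest when $z$ and $h$ are parallel, where it equals $\cosh\norm{z}\cosh\norm{h}$. By induction, for every $\eta>0$,
\[
\E_\xi\,e^{Y}\le2,\qquad\text{where }Y=\eta\Big\|\sum_i\xi_ih_i\Big\|-\frac{\eta^2}2\sum_i\norm{h_i}^2 .
\]
The Donsker--Varadhan inequality gives $\E_QY\le K+\log\E_\pi e^Y$ for all $Q\in\mathcal Q$. By Jensen's inequality, $\E_\xi\log\E_\pi e^Y\le\log2$. Hence the left side in the lemma is at most $(K+\log2)/\eta+\eta R/2$. Now optimize over $\eta$.
\end{proof}

\begin{lemma}\label{lem:rad}
With $n$ and $\mathcal U$ as in Lemma~\ref{lem:cover},
\[
\E\sup_{u\in\mathcal U}\Big\|\sum_i\xi_iA_i(u)\Big\|\le C\sqrt{mn}.
\]
\end{lemma}

\begin{proof}
Write $\cC^l=\cC_{4^{-l}}$ for $l\ge0$. For $u\in\mathcal U$, choose $a_l\in\cC^l$ such that $u_l=a_l+s(u)$ satisfies $\rho(u,u_l)\le4^{-l}$. Then
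\begin{equation}\label{eq:chain}
A_i(u)=A_i(u_0)+\sum_{l\ge1}\big(A_i(u_l)-A_i(u_{l-1})\big).
\end{equation}
Fix $l\ge1$, $r\in(0,1]$ and $\Phi\in\{A,\Delta A\}$. We apply Lemma~\ref{lem:pb} on $\Theta=\cC^l\times\cC^{l-1}\times\R^d$ with
\[
h_i(a,a',z)=\Phi_i(a+z)-\Phi_i(a'+z).
\]
Let $\pi$ be the uniform measure on $\cC^l\times\cC^{l-1}$ times $N(0,r^2I)$. Let $Q_u$ be the point mass at $(a_l,a_{l-1})$ times $N(s(u),r^2I)$. Then
\[
\mathrm{KL}(Q_u\|\pi)=\log|\cC^l|+\log|\cC^{l-1}|+\frac{\norm{s(u)}^2}{2r^2}\le\frac{Cn(l+1)}{r^2}.
\]
By \eqref{eq:lip}, the bound $\norm{p-p'}_1\le2$, and \eqref{eq:noise},
\[
\E_{Q_u}\sum_i\norm{h_i}^2\le450\,m\,\E\,\rho(u_l+rG,u_{l-1}+rG)\le Cm4^{-l}.
\]
Therefore
\[
\E_\xi\sup_{u\in\mathcal U}\E_G\Big\|\sum_i\xi_i\big(\Phi_i(u_l+rG)-\Phi_i(u_{l-1}+rG)\big)\Big\|\le\frac{C\,2^{-l}\sqrt{mn(l+1)}}{r}.
\]
Now insert \eqref{eq:heat}. The factor $r$ in the integral cancels the factor $1/r$ above, so
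\[
\E\sup_{u\in\mathcal U}\Big\|\sum_i\xi_i\big(A_i(u_l)-A_i(u_{l-1})\big)\Big\|\le C\,2^{-l}\sqrt{mn(l+1)}.
\]
For the first term of \eqref{eq:chain}, use the same argument with $\Theta=\cC^0\times\R^d$, $h_i(a,z)=\Phi_i(a+z)$ and $R=25m$. This gives $C\sqrt{mn}$. Summing over $l$ proves the lemma.
\end{proof}

To prove part (a), fix a sample with tokens $x_{it}$, and put $\phi_{it}=y_{it}=x_{it}/B_x$. If $v_1,\dots,v_k$ are the columns of $W_v$, then
\[
f(X_i)=\sum_{l=1}^k(W_cw)_l\,\sigma\big(B_x\ip{v_l}{A_i(u)}\big),\qquad\norm{W_cw}_1\le B_wB_c .
\]
In particular $|f|\le BB_x$. By H\"older's inequality and \eqref{eq:contraction},
\[
m\Rad_m(\F_U,S)\le B_wB_c\,\E\sup_{u\in U,\,\norm{v}\le B_v}\Big|\sum_i\xi_i\sigma\big(B_x\ip{v}{A_i(u)}\big)\Big|
\le2BB_x\,\E\sup_{u\in U}\Big\|\sum_i\xi_iA_i(u)\Big\|.
\]
Apply Lemma~\ref{lem:rad} with $n=1+\log|\cN|+\kappa(V)$.\qed

\section{Proof of the Lower Bound (Theorem~\ref{thm:main}(b))}\label{app:lower}

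The upper bound is part (a) with $\cN=\{0\}$. For the lower bound, take $w=\pm B_we_1$, $W_c=B_ce_1e_1^\top$ and $W_v=B_ve_1e_1^\top$. These also satisfy the $\ell_1$ constraints of \citet{tt}. We describe tokens after division by $B_x$, so the $[CLS]$ token is $e_1$. All our tokens have first coordinate in $[0,1]$. Thus $f=\pm BB_xF_u$, where $F_u(X)$ is the attention-weighted average of the first coordinates.

We will construct $N\ge\kappa(U)/5600-1$ inputs $X_1,\dots,X_N$ with the following property. For every $\zeta\in\{0,1\}^N$, some $u\in U$ satisfies
\begin{equation}\label{eq:shatter}
F_u(X_l)\ge\tfrac49\ \text{ if }\zeta_l=1,\qquad F_u(X_l)\le\tfrac19\ \text{ if }\zeta_l=0 .
\end{equation}

\paragraph{Inputs from lists.} Take a list of $\ell$ tokens that includes $e_1$, where $2\le\ell\le T$. Form an input of length $T$ by repeating each token $\lfloor T/\ell\rfloor$ or $\lceil T/\ell\rceil$ times. Say that a token \emph{wins} if its score exceeds every other score in the list by at least $\log(16(\ell-1))$. The multiplicities differ by a factor of at most $2$, so the copies of a winner receive total attention at least $8/9$. Hence $F_u\ge4/9$ if the winner has first coordinate at least $1/2$, and $F_u\le1/9$ if its first coordinate is $0$.

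\paragraph{Allocating coordinates.} The numbers $c_j(u)$ are nonincreasing in $j$. Let $K=\sup_{u\in U}\sum_{j\text{ even}}c_j(u)$, so that $\sum_{j\ge2}c_j(u)\le2K$ on $U$. For $u\in U$, conditions (S1) and (S2) give $u'=\frac12u_1^*(e_1+e_2)\in U$, and $c_1(u)\le4c_2(u')\le4K$. Hence $\kappa(U)\le6K$. Fix $v\in U$ with $\sum_{j\text{ even}}c_j(v)\ge\kappa(U)/7$, and write $c_j=c_j(v)$.

Let $I=\max\{1,\lfloor d/8\rfloor\}$. Since $d/16\le I\le d/2$, monotonicity gives
\begin{equation}\label{eq:mass}
\sum_{i\le I}c_{2i}\ge\kappa(U)/56 .
\end{equation}
Give each $i\le I$ its own block of $\max\{2,\lfloor\sqrt{d/(2i)}\rfloor\}$ coordinates from $\{2,\dots,d\}$. There is room for these blocks. If $d<8$, there is one block of size $2$. If $d\ge8$, the total size is at most $\sum_{i\le I}\sqrt{d/(2i)}\le\sqrt{2dI}\le d/2$.

Our parameter $u$ will vanish outside the blocks. In block $i$ it will have at most two nonzero entries, each of size at most $v_{2i}^*$. By (S1), every such $u$ lies in $U$. The token $e_1$ always has score $0$.

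\paragraph{Blocks with $c_{2i}\ge10$.} Put $M=v_{2i}^*$ and $q=\lfloor c_{2i}/10\rfloor\ge c_{2i}/20$. Then $M\ge10q$, and at least two of the numbers $M$, $T$, $d/(2i)$ are at least $e^{10q}-1\ge e^{9q}$. We choose unit vectors $z_\zeta$ supported in the block, indexed by $\zeta\in\{0,1\}^q$, and one list for each $l\in[q]$. To realize the pattern $\zeta$, we set $u=Mz_\zeta$ on the block.

\begin{enumerate}
\item Suppose $T,\,d/(2i)\ge e^{9q}$. Let the $z_\zeta$ be distinct standard basis vectors. List $l$ consists of $e_1$ and the $2^q$ tokens $\frac12(\zeta'_le_1+z_{\zeta'})$, for $\zeta'\in\{0,1\}^q$. The token with $\zeta'=\zeta$ leads by $M/2\ge5q\ge\log(16\cdot2^q)$. So it wins, and its first coordinate is $\zeta_l/2$.

\item Suppose $M,\,T\ge e^{9q}$. Let the $z_\zeta$ be equally spaced on the unit circle in two coordinates, and use the same lists. The token with $\zeta'=\zeta$ leads by
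\[
\tfrac M2\min\{1,\,1-\cos(2\pi2^{-q})\}\ge M4^{-q}\ge5q,
\]
so it wins again.

\item Suppose $M,\,d/(2i)\ge e^{9q}$. Let the $z_\zeta$ be distinct standard basis vectors. List $l$ consists of $e_1$ and the unit vector $2^{-q/2}\sum_{\zeta'}(1-2\zeta'_l)z_{\zeta'}$. The second token has score $M2^{-q/2}(1-2\zeta_l)$, whose absolute value exceeds $\log16$. So $e_1$ wins if $\zeta_l=1$, and the second token wins if $\zeta_l=0$.
\end{enumerate}

\paragraph{Blocks with $c_{2i}<10$.} Here $c_{2i}\le10\min\{1,v_{2i}^*\}^2$. Place the value $\min\{1,v_{2i}^*\}$ on one coordinate of each such block. Group these entries greedily into disjointly supported vectors $g$ with $9\le\norm{g}^2\le10$, leaving squared mass less than $9$ unused. The number of groups is at least $\frac1{100}\sum c_{2i}-1$, where the sum is over these blocks.

Each group gives one list, consisting of $e_1$ and $g/\norm{g}$. Set $u=-g$ or $u=g$ on the support of $g$. Since $3>\log16$, the first choice makes $e_1$ win and the second makes $g/\norm{g}$ win.

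\paragraph{Conclusion.} The constructions above share only coordinate $1$, where $u$ vanishes, so they do not interact. By \eqref{eq:mass}, together they give $N\ge\kappa(U)/5600-1$ inputs that satisfy \eqref{eq:shatter}.

Suppose $N\ge1$, and let $N'=\min\{N,m\}$. Form a sample of size $m$ from $X_1,\dots,X_{N'}$ in which each occurs at least $m/(2N')$ times. Let $\Sigma_l$ be the sum of the signs attached to the copies of $X_l$. Subtracting the constant $5/18$ from every $F_u$ does not change the Rademacher complexity. Choose $\zeta_l=1$ exactly when $\Sigma_l\ge0$. By Khintchine's inequality, a sum of $j$ signs has mean absolute value at least $\sqrt{j/2}$. Therefore
\[
\Rad_m(\F_U)\ge\frac{BB_x}{6m}\sum_{l\le N'}\E|\Sigma_l|\ge\frac{BB_x}{12}\sqrt{\frac{N'}{m}}.
\]
For any $N$, we can also take a sample in which every token is $e_1$. On it the class contains the constants $\pm BB_x$, so $\Rad_m(\F_U)\ge BB_x/\sqrt{2m}$. Since $1+\kappa(U)\le C\max\{1,N\}$, these two bounds prove part (b).\qed

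\end{document}
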